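# The best rates of time discretization for the optimization of a fractional differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the linear quadratic optimization, with box constraints on the control, of a system of $n$ differential equations of Caputo order $\gamma\in(0,1]$. We ask how well the optimal control can be approximated in $L^2$ by piecewise polynomials with $N$ degrees of freedom in time, when the mesh and the degrees are free but shared by all components. Let $k\ge0$ be an integer. For normalized data that are sufficiently smooth in time, we show that the error is at most $C_k\,n^{\gamma k(k+1)}N^{-3/2-2\gamma k}$, uniformly over all symmetric positive definite system matrices and with no assumption on the active set. In the worst case over this class the bound is attained, up to a constant, whenever $n^k\le N\le n^{k+1}$ and $n$ is large in terms of $k$. The best order is therefore $3/2$ up to $N=n$, and it grows by $2\gamma$ each time $N$ passes a power of $n$. We prove the corresponding sharp results for the state, the adjoint state and variational discretizations.

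## 1.1 Introduction

Equations with memory are expensive to solve, and an optimization loop solves them many times. One would therefore like to take few time steps, of high order. Two things stand in the way. Solutions are singular at the ends of the time interval, which can be remedied by grading the mesh. In addition, a constrained optimal control typically has a kink wherever one of its components meets a bound. The positions of these kinks are unknown, and their number can grow with the size of the system, which often comes from a discretization in space. The purpose of this work is to determine what the kinks cost.

We use the setting of Otárola and Salgado [13]. Fix $\gamma\in(0,1]$, $T>0$ and $\mu>0$. We write $|\cdot|$ for Euclidean and spectral norms, and $\|\cdot\|$ for the norm of $L^2(0,T)$. The problem is to minimize

$$\mathcal J(u,z)=\tfrac12\|\mathcal Cu-u_d\|^2+\tfrac\mu2\|z\|^2 \tag{1.1}$$

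subject to the *state equation*

$$d_t^\gamma u+\mathcal Au=f+z,\quad t\in(0,T],\qquad u(0)=u_0, \tag{1.2}$$

and the componentwise *control constraints*

$$a\preceq z\preceq b. \tag{1.3}$$

Here $u$ and $z$ take values in $\mathbb R^n$, the matrix $\mathcal A$ is symmetric and positive definite, and $\mathcal C$ has any number of rows. The operator $d_t^\gamma$ is the Caputo derivative, or the usual one if $\gamma=1$. Infinite bounds are allowed. We denote the optimal control, state and adjoint state by $\check z,\check u,\check p$, and the projection onto the box $[a,b]$ by $\Pr$. With $z_0=\Pr 0$, we normalize the data by

$$|\mathcal C|,\ |u_0|,\ |z_0|,\ \|f\|_{C^r([0,T])},\ \|u_d\|_{C^r([0,T])}\ \le 1, \tag{1.4}$$

where $r$ is an integer. No bound is imposed on $\mathcal A$.

Convergence without rates was proved by $\Gamma$-convergence in [1, 13]. For the distributed control of subdiffusion, Jin, Li and Zhou [10] obtained the order $\min\{1/2+\gamma-\epsilon,1\}$ on uniform meshes, and Wang, Li and Xie [18] obtained first order on graded ones. For parabolic problems, Springer and Vexler [15] reached almost third order. These results concern particular schemes. We know of no published work, even for $\gamma=1$, that identifies the best possible rate or its dependence on $n$.

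Let $\mathbb S_N$ be the set of piecewise polynomials, on any partition of $(0,T)$ into cells $\tau$ and with any degrees $r_\tau$, such that $\sum_\tau(r_\tau+1)\le N$. As in a time stepping method, all components share the partition and the degrees. Define $\sigma_N(y)=\inf_{Y\in\mathbb S_N}\|y-Y\|$ and

$$s_k=\tfrac32+2\gamma k,\qquad \Phi_k(n,N)=n^{\gamma k(k+1)}N^{-s_k}. \tag{1.5}$$

Our main result consists of Theorems 2 and 4. If $r\ge s_k+\gamma$, $n\ge n_k$ and $n^k\le N\le n^{k+1}$, then

$$\sup\sigma_N(\check z)\asymp N^{\gamma}\sup\sigma_N(\check u)\asymp N^{2\gamma}\sup\sigma_N(\check p)\asymp\Phi_k(n,N)=N^{-3/2}\prod_{j\ge1}\min\Big\{1,\frac{n^j}{N}\Big\}^{2\gamma}. \tag{1.6}$$

The suprema run over all problems of dimension $n$ that satisfy (1.4), and the upper bounds hold for all $n$ and $N$. We highlight two consequences.

- The best orders that hold uniformly in the dimension are $3/2$ for the control, $3/2+\gamma$ for the state and $3/2+2\gamma$ for the adjoint. They are attained on a graded mesh chosen in advance, and no $hp$-adaptive method improves them. On such a mesh a variational discretization gives the control with order $3/2+2\gamma$ (Theorem 3).
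- For smooth data, every algebraic order is available with a constant polynomial in $n$. Exponential convergence with polynomial dependence on $n$ is impossible, even for constant data (Corollary 1).

The lower bounds concern the worst case over $\mathcal A$ and $\mathcal C$, not a given matrix such as a discrete Laplacian. Throughout we count degrees of freedom, not arithmetic operations.

The upper bounds come from a bootstrap in Besov spaces. Its key estimate says that the projection onto a box costs a factor $n^{s-3/2}$ at smoothness $s>3/2$. The threshold $3/2$ for scalar truncations is due to Bourdaud and Meyer [3] and Oswald [12]. The use of Rolle's theorem and quadratic variation at that threshold follows [2], and small integrability exponents are treated in [17]. For the lower bounds we build a problem whose optimality system behaves like a layered network, in which each layer multiplies the number of kinks. This is inspired by the sawtooth constructions for neural networks [16] and regularization paths [11]. The difficulties here are that convexity forces feedback between the layers, and that only a constant factor may be lost in each layer.

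We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $\gamma,T,\mu,k$ and on the exponents and reference intervals in the statement. The constant never depends on $n$, $N$, $\mathcal A$, the box or the data. Section 1.1.1 introduces our norms. Section 1.2 treats the state equation, and Section 1.3 proves the results on the optimization problem.

### 1.1.1 Wavelets and Besov norms

Fix $k$ and set $L=2k+6$. We use compactly supported biorthogonal spline wavelets $\psi_{j\nu},\tilde\psi_{j\nu}$, $j\ge0$, normalized in $L^2(\mathbb R)$, with the scaling functions included in level $0$. By [6] they can be chosen as follows. Both families are Riesz bases of class $C^L$, and both have $L$ vanishing moments for $j\ge1$. Each $\psi_{j\nu}$ is a spline of degree $L+1$ with knots in $2^{-j-1}\mathbb Z$.

For a vector valued $v$ let $c_{j\nu}(v)=\int v\tilde\psi_{j\nu}$ and $d_j(v)=(|c_{j\nu}(v)|)_\nu$. For $0<q\le2$ and $1/q-1/2\le s<L-2$ we set

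$$\|v\|_{s,q}=\|v\|_{L^2(\mathbb R)}+\sup_j2^{j(s+1/2-1/q)}\|d_j(v)\|_{\ell^q},\qquad \|v\|_\star=\sum_j2^{3j/2}\|d_j(v)\|_{\ell^2}, \tag{1.7}$$

and $\|v\|_s=\|v\|_{s,2}$. These are the norms of $B^s_{q,\infty}$ and $B^{3/2}_{2,1}$. A function with fixed bounded support and bounded derivatives up to order $\lceil s\rceil$ has bounded $\|\cdot\|_{s,q}$ norm.

In $\|\cdot\|_{3/2}$ and $\|\cdot\|_\star$ we may replace $\|d_j(v)\|_{\ell^2}$ by the $L^2$ norm of $\hat v$ over the $j$th dyadic shell. The constants do not depend on $n$: sum the wavelet characterizations of $L^2$ and $H^2$ [4] over the components, and interpolate.

For a bounded interval $I$, the norms $\|v\|_{s,q;I}$ and $\|v\|_{\star;I}$ are the infima over all extensions of $v|_I$. By dropping the wavelets that vanish on $I$, we may always take the extension supported in a bounded interval that depends only on $I$.

The next result is standard in nonlinear approximation [7].

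**Lemma 1 ($M$-term approximation).** *Let $\sigma\in\{0,3/2\}$ and $s+1/2-1/q>\sigma$, and let $v$ be supported in a fixed bounded interval. For each $M\ge1$ there is a sum $Q$ of $\lesssim M$ terms of the wavelet expansion of $v$ such that*
$$\sum_j2^{j\sigma}\|d_j(v-Q)\|_{\ell^2}\lesssim M^{\sigma-s}\|v\|_{s,q}.$$
*If $q=2$, one can take the terms with $2^j\le M$.*

*Proof.* Let $\|v\|_{s,q}=1$, $\alpha=1/q-1/2$ and $2^l\le M<2^{l+1}$. Keep all levels $j\le l$. At a level $j>l$ keep the $\lfloor M_j\rfloor$ largest terms, where $M_j=2^{l-\eta(j-l)}$ and $\eta>0$. By Stechkin's inequality, the rest of that level has $\ell^2$ norm at most
$$M_j^{-\alpha}2^{-j(s-\alpha)}=2^{-ls}2^{-(j-l)(s-\alpha-\eta\alpha)}.$$
Choose $\eta$ so that $s-\alpha-\eta\alpha>\sigma$ and sum over $j$. If $\alpha=0$, no term with $j>l$ is needed. ∎

## 1.2 The state equation

We need two properties of (1.2). It smooths by $\gamma$ derivatives, uniformly in $\mathcal A$. For suitable $\mathcal A$, it can also remove low frequencies.

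### 1.2.1 Solution representation and regularity

Suppose a Laplace transform is holomorphic and bounded by $|\zeta|^{\alpha}$ in the sector $|\arg\zeta|\le3\pi/4$. The usual deformation of the inversion contour then bounds the $i$th derivative of the original function by $C_it^{-1-\alpha-i}$. In that sector $|(\zeta^\gamma+\mathcal A)^{-1}|\lesssim|\zeta|^{-\gamma}$. Hence, with $E_{\alpha,\beta}$ the Mittag-Leffler function [8] and $E(t)=t^{\gamma-1}E_{\gamma,\gamma}(-t^\gamma\mathcal A)$,

$$|E^{(i)}(t)|\lesssim t^{\gamma-1-i},\qquad|\partial_t^iE_{\gamma,1}(-t^\gamma\mathcal A)|\lesssim t^{-i},\qquad t>0,\quad 0\le i\le L. \tag{1.8}$$

The solution of (1.2) is, see [13],

$$u=\mathfrak Sz:=E_{\gamma,1}(-t^\gamma\mathcal A)u_0+S(f+z),\qquad Sv(t)=\int_0^tE(t-s)v(s)\,ds. \tag{1.9}$$

In particular $\|S\|\lesssim1$. Functions on $(0,T)$ are extended by zero. To handle the endpoints we use the rescaling $v_h(x)=h^{1/2}v(t_0+hx)$.

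**Lemma 2 (smoothing).** *Let $I\Subset I'$ be bounded open intervals with $t_0+hI'\subset(0,T)$. Then, uniformly in $t_0$ and $h$,*
$$\|(Sv)_h\|_{s+\gamma,q;I}\lesssim h^{\gamma/4}\big(\|v_h\|_{s,q;I'}+\|v\|\big).$$
*The same estimate holds for $S^*$.*

*Proof.* We have $(Sv)_h=\kappa*v_h$, where $\kappa(x)=hE(hx)$ for $x>0$ and $\kappa(x)=0$ otherwise. By (1.8), $|\kappa^{(i)}(x)|\lesssim h^\gamma|x|^{\gamma-1-i}$. Let $\tilde v$ be a nearly optimal extension of $v_h|_{I'}$ with bounded support.

The difference $v_h-\tilde v$ vanishes on $I'$. So, in a neighborhood of $\bar I$, the derivatives of $\kappa*(v_h-\tilde v)$ up to order $L$ are bounded by $\|v_h-\tilde v\|_{L^2(\mathbb R)}$ times
$$Ch^\gamma\|x^{\gamma-1}\|_{L^2(c,C/h)}\lesssim h^{\gamma/4}.$$

In $\kappa*\tilde v$ we may multiply $\kappa$ by a fixed smooth cutoff. Write $c_{j\nu}(\kappa*\psi_{j'\nu'})=\int\kappa\Theta$, where $\Theta$ is the correlation of the two wavelets. Let $j_*=\min\{j,j'\}$, and let $\delta$ be the distance between their supports. Then $\Theta$ is supported in an interval of length $\lesssim2^{-j_*}$ and $|\Theta|\lesssim2^{-L|j-j'|}$. Unless $j=j'=0$, it also has $L$ vanishing moments. Taylor expansion of $\kappa$ away from the origin gives
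$$|c_{j\nu}(\kappa*\psi_{j'\nu'})|\lesssim h^\gamma2^{-\gamma j_*}2^{-L|j-j'|}(1+2^{j_*}\delta)^{-L}.$$
For $j=j'=0$ this bound follows from the bounded support of $\kappa$.

Let $\bar q=\min\{q,1\}$. By Schur's test, or by the $q$-triangle inequality if $q<1$, the block $(j,j')$ has $\ell^q$ operator norm $\lesssim h^\gamma2^{-\gamma j_*}2^{-(L-1/\bar q)|j-j'|}$. Since $L>s+2$, summation over $j'$ yields $\|\kappa*\tilde v\|_{s+\gamma,q}\lesssim h^\gamma\|\tilde v\|_{s,q}$. The claim for $S^*$ follows by reversing time. ∎

### 1.2.2 Approximation by piecewise polynomials

For a partition $\mathcal T$ of $(0,T)$, let $\Pi_{\mathcal T}$ be the $L^2$ projection onto piecewise polynomials of degree $L+1$.

**Lemma 3 (construction of meshes).** *Let $s+1/2-1/q>0$. Assume that $\|v_h\|_{s,q;(-1,1)}\le\Lambda h^{\gamma/4}$ whenever $(t_0-2h,t_0+2h)\subset(0,T)$. For each $M\ge1$ there is a partition $\mathcal T$ with $\lesssim M$ cells such that $\|v-\Pi_{\mathcal T}v\|\lesssim\Lambda M^{-s}$. If $q=2$, the partition does not depend on $v$.*

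*Proof.* For $i\ge1$ consider the interval $(2^{-i-1}T,2^{-i}T)$ and its mirror image about $T/2$. Set $M_i=M2^{-i\gamma/(8s)}$. If $M_i\ge1$, apply Lemma 1 to $v_h$ with $\sigma=0$. This gives a spline with $\lesssim M_i$ pieces. If $M_i<1$, approximate by zero. In both cases the error on these two intervals is $\lesssim\Lambda2^{-i\gamma/4}M_i^{-s}=\Lambda2^{-i\gamma/8}M^{-s}$. Finally, $\sum_iM_i\lesssim M$, and the intervals with $M_i<1$ merge into two cells. ∎

In the opposite direction, oscillation that is spread out in time cannot be captured with few degrees of freedom. Let $\Delta_\ell v(t)=v(t+\ell)-v(t)$.

**Lemma 4 (an obstruction).** *Let $I\Subset I'\Subset(0,T)$ and $A>0$. Assume that $\|\Delta_\ell^2y\|_{L^2(I')}\lesssim A$ and $\int_I|\Delta_\ell^3y|\gtrsim A$. There is $c>0$, depending only on $T$, the intervals and the two hidden constants, such that $\sigma_N(y)\ge cA$ whenever $N\ell\le c$.*

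*Proof.* Suppose that $Y\in\mathbb S_N$ and $\|y-Y\|\le cA$ with $c$ small. Then $Q=\Delta_\ell^2Y$ satisfies $\|Q\|_{L^2(I')}\lesssim A$ and $\int_I|\Delta_\ell Q|\gtrsim A$.

Let $\tau=(x,x')$ be the intersection of a cell with $I'$. On $(x,x'-2\ell)$ the function $Q$ is a polynomial of degree at most $r_\tau$. Its Legendre expansion on that interval shows that
$$\int(t-x)(x'-2\ell-t)|\dot Q|^2\le r_\tau(r_\tau+1)\int|Q|^2.$$
Fix a large $D$. Call $\tau$ long if $|\tau|\ge D^2(r_\tau+1)\ell$, and let $\tau^\circ$ be the set of its points at distance more than $|\tau|/D+3\ell$ from its ends. For long $\tau$ the last inequality gives $\|\Delta_\ell Q\|_{L^2(\tau^\circ)}\le D^{-1}\|Q\|_{L^2(\tau)}$.

The part of $I$ not covered by these sets $\tau^\circ$ has measure $\lesssim D^{-1}+D^2N\ell$. By the Cauchy–Schwarz inequality,
$$\int_I|\Delta_\ell Q|\lesssim A\,(D^{-1}+D^2N\ell)^{1/2}.$$
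This is a contradiction if we take $D$ large and then $c$ small. ∎

### 1.2.3 Stiff equations as filters

Let $S_\lambda$ be the operator $S$ for the scalar $\mathcal A=\lambda$, applied to each component. Fix an integer $R\ge2/\gamma$ and consider
$$\mathsf m(\zeta)=\frac{\zeta^{\gamma R}}{\prod_{i=1}^{R+1}(\zeta^\gamma+i)}=\sum_{i=1}^{R+1}\frac{\mathsf c_i}{\zeta^\gamma+i}.$$
Let $F_\ell$ be the causal convolution on $(0,T)$ with transfer function $\mathsf m(\ell\zeta)$, and set $G_\ell=F_\ell^*F_\ell$. Then

$$\ell^\gamma F_\ell=\sum_{i=1}^{R+1}\mathsf c_iS_{i\ell^{-\gamma}}. \tag{1.10}$$

In the sector we have $|\mathsf m(\zeta)|\lesssim\min\{|\zeta|^2,|\zeta|^{-\gamma}\}$. Hence the kernel of $F_\ell$ is bounded in $L^1(\mathbb R)$, uniformly in $\ell$, and its $i$th derivative is $\lesssim\ell^2t^{-3-i}$. Moreover, $\mathsf m(\mathrm i\xi)$ is smooth and nonzero for $\xi\ne0$.

We write $[v]_I=\|v\|+\|v\|_{3/2;I}$, and $|\cdot|_1$, $|\cdot|_\infty$ for the sum and maximum norms of a vector.

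**Lemma 5 (filters).** *Let $I\Subset I'\Subset I''\Subset(0,T)$, let $[v]_{I''}\le1$, and let $\mathsf T\in\{\mathrm{Id},F_\ell,G_\ell\}$.*

*(a) For small $\ell$,*
$$\|\Delta_\ell^2\mathsf Tv\|_{L^2(I')}+\|G_\ell v\|_{L^2(I')}\lesssim\ell^{3/2},\qquad\|G_\ell v\|+\|G_\ell v\|_{\star;I'}\lesssim1.$$

*(b) Let $\mathsf D=\Delta_\ell G_\ell$ or $\mathsf D=\Delta_\ell^3\mathsf T$. For every $\omega>0$ there are $C_\omega,\ell_\omega>0$, independent of $v$ and of its dimension, such that*
$$\int_I|\Delta_\ell^2v|_\infty\le C_\omega\int_{I'}|\mathsf Dv|_\infty+\omega\ell^{3/2},\qquad\ell\le\ell_\omega.$$

*Proof.* Let $\tilde v$ extend $v|_{I''}$ with $\|\tilde v\|_{3/2}\lesssim1$. A bar will denote the corresponding convolution operator on $\mathbb R$. On every interval compactly contained in $I''$,

$$\|\mathsf Tv-\bar{\mathsf T}\tilde v\|_{C^2}\lesssim\ell^2. \tag{1.11}$$

For $F_\ell$ this follows from the kernel bounds, since $v-\tilde v$ vanishes on $I''$. For $G_\ell$ the difference equals $\bar F_\ell^*e$, where $e=\mathbf 1_{(0,T)}F_\ell v-\bar F_\ell\tilde v$. A smooth cutoff splits $e$ into two parts. One is $O(\ell^2)$ in $C^2(\mathbb R)$. The other is bounded in $L^2(\mathbb R)$ and vanishes near the interval. The kernel bounds apply to both.

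On the $j$th dyadic shell the Fourier transform of $\tilde v$ has norm $\lesssim2^{-3j/2}$. There, the symbols of $\Delta_\ell^2\bar{\mathsf T}$ and $\bar G_\ell$ are bounded by multiples of $\min\{(2^j\ell)^2,1\}$ and $\min\{(2^j\ell)^4,(2^j\ell)^{-2\gamma}\}$, respectively. Summing over $j$ and using (1.11) proves (a).

To prove (b), let $\delta>0$ be small. Take an even $\chi\in C_c^\infty(\mathbb R\setminus2\pi\mathbb Z)$ with $0\le\chi\le1$, such that $\chi(x)=1$ if $|x|\le1/\delta$ and $\operatorname{dist}(x,2\pi\mathbb Z)\ge\delta$. Split $\Delta_\ell^2\tilde v$ with the multipliers $1-\chi(\ell\xi)$ and $\chi(\ell\xi)$. For $\ell\le\delta$, the first part has squared $L^2$ norm
$$\lesssim\sum_j2^{-3j}\min\{2^j\ell,\delta\}^4+(\delta\ell)^3\lesssim\delta\ell^3.$$
The symbol of $\bar{\mathsf D}$ does not vanish on the support of $\chi(\ell\,\cdot)$. So the second part equals $\ell^{-1}\phi(\cdot/\ell)*\bar{\mathsf D}\tilde v$, with a scalar Schwartz function $\phi$ independent of $\ell$. The integral over $I$ of its maximum norm is at most
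$$\|\phi\|_{L^1}\int_{I'}|\bar{\mathsf D}\tilde v|_\infty+C_\delta\ell^2.$$
Now use (1.11), and take first $\delta$ and then $\ell$ small. ∎

## 1.3 The optimization problem

### 1.3.1 Optimality conditions

By strict convexity, problem (1.1)–(1.3) has a unique solution. It is characterized by $\check z=\Pr(-\check p/\mu)$, where $\check p=S^*\mathcal C^\top(\mathcal C\check u-u_d)$. Set
$$v=\check z-z_0,\qquad w=-\check p/\mu,\qquad P(x)=\Pr x-z_0,\qquad K=\mu^{-1}S^*\mathcal C^\top\mathcal CS,$$
and $g=\mu^{-1}S^*\mathcal C^\top(u_d-\mathcal C\mathfrak Sz_0)$. The optimality conditions become

$$v=P(w),\qquad w=g-Kv. \tag{1.12}$$

The operator $K$ is self-adjoint and nonnegative. Moreover, $P(0)=0$ and

$$|P(x)-P(x')|^2\le(P(x)-P(x'))\cdot(x-x'). \tag{1.13}$$

It follows that $\|v\|\le\|g\|$.

### 1.3.2 The projection onto the box

The strength of a kink is the slope with which a component of $w$ meets a bound. We first show that only few kinks can be strong. Let $\operatorname{Var}_2(y)^2$ be the supremum of $\sum|y(t')-y(t)|^2$ over finite families of nonoverlapping intervals $[t,t']$.

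**Lemma 6 (slopes at a level).** *Let $y=Q+\rho$, where $Q,\rho\in C^1(\mathbb R)$ are scalar and $\dot Q$ is monotone on each of $M$ intervals that partition $\mathbb R$. Consider finitely many disjoint compact intervals $\Omega$, on each of which $y$ takes the value $c$. After at most $5M$ of them are discarded,*
$$\sum_\Omega\max_\Omega|\dot y|^2\le3\operatorname{Var}_2(\dot\rho)^2.$$

*Proof.* Discard the intervals that contain a breakpoint of the partition. Let $\Omega_1<\dots<\Omega_l$ be the remaining ones in one piece, and pick $t_i\in\Omega_i$ with $y(t_i)=c$. By Rolle's theorem there are $\xi_i\in(t_i,t_{i+1})$ with $\dot Q(\xi_i)=-\dot\rho(\xi_i)$.

For $3\le i\le l-2$ we have $\Omega_i\subset[\xi_{i-2},\xi_{i+1}]$. On $\Omega_i$, therefore, $\dot Q$ lies between $-\dot\rho(\xi_{i-2})$ and $-\dot\rho(\xi_{i+1})$. Hence $\max_{\Omega_i}|\dot y|$ is at most the oscillation of $\dot\rho$ on $[\xi_{i-2},\xi_{i+1}]$. These last intervals, taken over all pieces, form three nonoverlapping families. ∎

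We also need a vector form of Peetre's embedding [14]:

$$\sum_{i=1}^n\big(\operatorname{Var}_2(\dot\rho_i)+\|\dot\rho_i\|_{L^\infty}\big)^2\lesssim\|\rho\|_\star^2. \tag{1.14}$$

By Minkowski's inequality it suffices to check this for a scalar $\rho$ with terms of a single level $j$. Intervals shorter than $2^{-j}$ contribute at most $2^{-j}\|\ddot\rho\|^2_{L^2}$ to $\operatorname{Var}_2(\dot\rho)^2$. Longer ones contribute at most a multiple of the sum of $\max|\dot\rho|^2$ over the dyadic cells of length $2^{-j}$. Both quantities are $\lesssim2^{3j}\|d_j(\rho)\|_{\ell^2}^2$, and the second also bounds $\|\dot\rho\|^2_{L^\infty}$.

**Proposition 1 (mapping properties of $P$).** *Let $y:\mathbb R\to\mathbb R^n$ be supported in a fixed bounded interval. The following estimates hold uniformly in $n$ and in the box.*

*(a) $\|P(y)\|_{3/2}\lesssim\|y\|_\star$.*

*(b) $\|P(y)\|_s\lesssim\|y\|_s$ for $0<s<3/2$.*

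*(c) $\|P(y)\|_{s,q'}\lesssim n^{s-3/2}\|y\|_{s,q}$ for $1/2\le1/q<s-1<1/q'$.*

*Proof.* Since $|P(y)|\le|y|$, the $L^2$ norm and level $0$ are under control. Fix $j\ge1$ and assume that $\|y\|_\star<\infty$. Let $\Omega_\nu$ be the convex hull of the support of $\tilde\psi_{j\nu}$.

Set $\vartheta_{\nu,i}=\max_{\Omega_\nu}|\dot y_i|$ if $y_i$ takes the value $a_i$ or $b_i$ on $\Omega_\nu$, and $\vartheta_{\nu,i}=0$ otherwise. In the latter case, $P(y)_i$ is on $\Omega_\nu$ either a constant or $y_i$ plus a constant. As $\tilde\psi_{j\nu}$ has mean zero,

$$|c_{j\nu}(P(y))|\lesssim|c_{j\nu}(y)|+2^{-3j/2}\vartheta_\nu,\qquad\vartheta_\nu^2=\sum_i\vartheta_{\nu,i}^2. \tag{1.15}$$

Only $\lesssim2^j$ of the $\vartheta_\nu$ are nonzero.

Let $Q$ be a sum of $M$ wavelet terms. Each $\dot Q_i$ is monotone on each of $\lesssim M+1$ intervals. The $\Omega_\nu$ form a bounded number of disjoint families. Apply Lemma 6 to each family, each component and each bound, and then use (1.14). After discarding $\lesssim M+1$ indices $\nu$ *per component*, we obtain

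$$\sum_{\nu,i}\vartheta_{\nu,i}^2\lesssim\|y-Q\|_\star^2. \tag{1.16}$$

For $Q=0$, the discarded terms of the $i$th component are bounded by $\|\dot y_i\|_{L^\infty}^2$. Hence $\|\vartheta\|_{\ell^2}\lesssim\|y\|_\star$, and (a) follows from (1.15).

For (b), let $y^{(j)}$ consist of the levels up to $j$ of $y$. By (a) and the Lipschitz continuity of $P$,
$$\|d_j(P(y))\|_{\ell^2}\lesssim\|y-y^{(j)}\|_{L^2}+2^{-3j/2}\|y^{(j)}\|_\star\lesssim2^{-js}\|y\|_s.$$

For (c), let $\|y\|_{s,q}=1$, so that $\|y\|_\star\lesssim1$. Let $\vartheta^*$ be the decreasing rearrangement of $\vartheta$. Lemma 1 with $\sigma=3/2$, together with (1.16), gives $\sum_{\nu>CnM}(\vartheta^*_\nu)^2\lesssim M^{3-2s}$ for $M\ge1$. The choice $M=\nu/(2Cn)$ yields
$$\vartheta^*_\nu\lesssim n^{s-3/2}\nu^{1-s}$$
for $\nu\ge2Cn$. For smaller $\nu$ the same bound follows from $\vartheta^*_\nu\lesssim\nu^{-1/2}$.

Since $(s-1)q'<1$, we get $\|\vartheta\|_{\ell^{q'}}\lesssim n^{s-3/2}2^{j(1/q'+1-s)}$. Hölder's inequality gives $\|y\|_{s,q'}\lesssim1$. Insert both bounds in (1.15). ∎

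### 1.3.3 Regularity and upper bounds

Let $q_0=2$, and let $1/q_j=s_j-1+\gamma$ for $j\ge1$.

**Theorem 1 (regularity).** *Assume that $|\mathcal C|\le1$ and $|u_0|+\|f+z_0\|_{C^r}+\|u_d\|_{C^r}\lesssim1$, where $r\ge s_k+\gamma$. Let $I\Subset I'$ be bounded open intervals with $t_0+hI'\subset(0,T)$. Then, for $0\le j\le k$,*
$$\|v_h\|_{s_j,q_j;I}+\|\check u_h\|_{s_j+\gamma,q_j;I}+\|w_h\|_{s_j+2\gamma,q_j;I}\lesssim h^{\gamma/4}n^{\gamma j(j+1)}.$$

*Proof.* From $\|v\|\le\|g\|$ we obtain $\|v\|+\|\check u\|\lesssim1$. After rescaling, $f+z_0$, $u_d$ and the first term of (1.9) have derivatives of size $\lesssim h^{1/2}$ on compact subsets of $I'$. Two applications of Lemma 2 thus give, for $s\le s_k$,

$$\|\check u_h\|_{s+\gamma,q;I}+\|w_h\|_{s+2\gamma,q;I}\lesssim h^{\gamma/4}\big(1+\|v_h\|_{s,q;I'}\big). \tag{1.17}$$

We alternate (1.17) with Proposition 1 on finitely many nested intervals. This is possible because $v_h=P(w_h)$, where $P$ now refers to the box $h^{1/2}[a,b]$.

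Start from $\|v_h\|_{0;I'}\lesssim1$ and use part (b) until the smoothness of $w_h$ exceeds $3/2$. If the value $3/2$ is hit exactly, lower it slightly and take one more step. Then $\|w_h\|_{\star;I}\lesssim h^{\gamma/4}$, and part (a) and (1.17) give the case $j=0$.

Assume the claim for $j-1$. It bounds $w_h$ in the norm with indices $(s_j,q_{j-1})$. Since $1/q_{j-1}<s_j-1<1/q_j$, part (c) bounds $v_h$ in the norm with indices $(s_j,q_j)$, with an additional factor $n^{2\gamma j}$. One more use of (1.17) completes the induction. ∎

**Theorem 2 (upper bounds).** *Let $k\ge0$ and assume (1.4) with $r\ge s_k+\gamma$. For all $n,N\ge1$,*
$$\sigma_N(\check z)+N^\gamma\sigma_N(\check u)+N^{2\gamma}\sigma_N(\check p)\lesssim\Phi_k(n,N).$$
*Polynomials of degree at most $2k+7$ suffice. For $k=0$ the mesh depends only on $N$, $\gamma$ and $T$.*

*Proof.* Combine Theorem 1 for $j=k$ with Lemma 3, taking for $M$ a small multiple of $N$. If this gives $M<1$, then $N$ is bounded and we approximate by zero. ∎

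### 1.3.4 Discretization

We use the variational approach of Hinze [9]. Given a partition $\mathcal T$, write $\Pi=\Pi_{\mathcal T}$ and let $Z$ minimize $\mathcal J(\mathfrak S\Pi z,z)$ subject to (1.3). The state equation is thus integrated exactly, by (1.9), for piecewise polynomial controls. The optimality conditions

$$Z=\Pr W,\qquad W=\Pi\big(g-K\Pi P(W)\big) \tag{1.18}$$

form a finite dimensional system for the piecewise polynomial $W$.

**Theorem 3 (error estimate).** *Under the assumptions of Theorem 2, for every $N$ there is a partition with $\lesssim N$ cells for which*
$$\|\check z-Z\|\lesssim N^{-2\gamma}\Phi_k(n,N).$$
*For $k=0$ the partition depends only on $N$, $\gamma$ and $T$, and $\|\check z-Z\|\lesssim N^{-3/2-2\gamma}$ for every $n$.*

*Proof.* Subtracting (1.18) from (1.12) gives
$$w-W=(w-\Pi w)-\Pi K(v-\Pi v)-\Pi K\Pi(\check z-Z).$$
By (1.13), and since $K=K^*\ge0$,
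$$\|\check z-Z\|\le\|w-\Pi w\|+\|K-\Pi K\|\,\|v-\Pi v\|.$$
For any $y\in L^2$, two applications of Lemma 2 give $\|(Ky)_h\|_{2\gamma;(-1,1)}\lesssim h^{\gamma/4}\|y\|$. Lemma 3 then provides a partition, independent of the problem, with $\|K-\Pi K\|\lesssim N^{-2\gamma}$. Take its common refinement with the partitions that Lemma 3 gives for $v$ and $w$. ∎

*Remark 1 (finding the mesh).* Meshes that realize the bound of Theorem 2 for the control can be found without knowing $\check z$, by the coarsening device of [5]. We assume that all integrals are evaluated exactly.

By the last proof there is a partition $\mathcal T_0$, independent of the problem, for which $K_0=\Pi_{\mathcal T_0}K\Pi_{\mathcal T_0}$ satisfies $\|K-K_0\|\le1/8$. Start with $V=0$ and $\delta=\|g\|$, and repeat the following steps.

1. Solve $Y=P(g-K_0Y-(K-K_0)V)$. This is a strictly convex problem whose unknown $\Pi_{\mathcal T_0}Y$ lives on the fixed mesh.
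2. Choose a partition $\mathcal T$ with the fewest cells such that $\|Y-\Pi_{\mathcal T}Y\|\le\delta/4$.
3. Replace $V$ by $\Pi_{\mathcal T}Y$ and $\delta$ by $\delta/2$.

If $\|v-V\|\le\delta$, then (1.13) gives $\|v-Y\|\le\delta/8$, so the bound $\|v-V\|\le\delta$ persists. Every partition that approximates $v$ within $\delta/8$ competes in step 2. Hence each iterate satisfies $\|\check z-(z_0+V)\|\lesssim\Phi_k(n,\#\mathcal T)$.

### 1.3.5 Lower bounds

We now construct problems on which these estimates are attained. The control is divided into layers. A filter turns each kink of one layer into a short pulse, which is distributed over all the components of the next layer. These components meet their bounds at different times, so one kink gives rise to many.

#### 1.3.5.1 The construction

Let $m_1\le m$ be powers of two. Set $m_j=m$ for $2\le j\le k+1$ and $m_{k+2}=m_{k+1}$. With $\ell_0=T/10$ and $\beta_1=1$, define for $1\le j\le k+1$
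$$\ell_j=\ell_{j-1}/m_j,\qquad\beta_{j+1}=\ell_j^{2\gamma}\beta_j,\qquad\alpha_j=\beta_j\ell_{j-1}^{3/2}m_j^{-1/2}.$$
All constants and intervals below are independent of $m_1$ and $m$, and $m_1$ is assumed to be large.

For $j\le k$, let $H_j$ consist of the first $m_j$ columns of an orthogonal Hadamard matrix of order $m$. Its entries are $\pm m^{-1/2}$ and $H_j^\top H_j=\mathrm{Id}$, so that

$$|H_jx|_1\ge m^{1/2}|x|_\infty. \tag{1.19}$$

Let $H_{k+1}=\mathrm{Id}$ and $\mathbf e=m_1^{-1/2}(1,\dots,1)\in\mathbb R^{m_1}$.

The control is $z=(z^1,\dots,z^{k+2})$, where $z^j$ takes values in $\mathbb R^{m_j}$. We require $z^j\succeq\theta^j$ for $j\le k+1$, with constant vectors $\theta^j$ still to be chosen. The last layer is unconstrained. With $v=z-z_0$ and a small constant $\varepsilon$, we minimize

$$\|z\|^2+\|\varepsilon S_1(\mathbf e\cdot v^1)-1\|^2+\varepsilon^2\sum_{j=1}^{k+1}\ell_j^{2\gamma}\|F_{\ell_j}(H_jv^j-v^{j+1})\|^2. \tag{1.20}$$

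This is an instance of (1.1)–(1.3). Indeed, by (1.10), it has the form $\|z\|^2+\|\sum_{i=1}^{R'}C_iS_{\lambda_i}v-y_d\|^2$. Here $R'=1+(k+1)(R+1)$, $|C_i|\lesssim\varepsilon$, and $y_d$ is a constant unit vector. Let $O$ be an orthogonal matrix of order $R'$ whose first column has all entries equal to $(R')^{-1/2}$. Take
$$\mathcal A=(O^\top\operatorname{diag}(\lambda_i)O)\otimes\mathrm{Id},\qquad\mathcal C=\sqrt{\mu R'}\,(C_1,\dots,C_{R'})(O\otimes\mathrm{Id}),$$
together with $u_0=0$, $f=-z_0$ and $u_d=\sqrt\mu\,y_d$. Place $z$ in the first block of the control, and freeze the other blocks by $a=b=0$. The blocks of $(O\otimes\mathrm{Id})u$ are then $(R')^{-1/2}S_{\lambda_i}v$, and (1.20) equals $2\mathcal J/\mu$. The dimension is at most $R'(k+2)m$. It can be increased at will by adding decoupled frozen components.

The optimality conditions read $v=P(w)$, where

$$w^1=\mathbf e\,\varphi-H_1^\top y^1,\qquad w^j=y^{j-1}-H_j^\top y^j\quad(2\le j\le k+1),\qquad w^{k+2}=y^{k+1}, \tag{1.21}$$
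$$\varphi=\varepsilon S_1^*\big(1-\varepsilon S_1(\mathbf e\cdot v^1)\big),\qquad y^j=\varepsilon^2\ell_j^{2\gamma}G_{\ell_j}(H_jv^j-v^{j+1}).$$

For small $\varepsilon$ we have $|\mathcal C|\le1$, and the linear part of the map $v\mapsto w$ has norm at most $1/2$ on $L^\infty$. Then $\|v\|_{L^\infty}=O(\varepsilon)$ and $\varphi=\varepsilon S_1^*1+O(\varepsilon^3)$. The function $S_1^*1(t)=1-E_{\gamma,1}(-(T-t)^\gamma)$ is strictly decreasing. We can therefore fix $\varepsilon$, independently of $\theta$, $m_1$ and $m$, so that also

$$|\Delta_{\ell_0}\varphi|\gtrsim1\quad\text{on }(2T/5,T/2). \tag{1.22}$$

From now on $\varepsilon$ is absorbed in the constants.

#### 1.3.5.2 Stability

The next lemma shows that the feedback in (1.21) is weak.

**Lemma 7 (a priori bounds).** *Let $I\Subset(0,T)$. The following statements hold uniformly in $\theta$.*

*(a) $[v^j]_I\lesssim\beta_j$ for $1\le j\le k+2$.*

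*(b) $\|w^j\|_{L^2(I)}\lesssim m_j^{1/2}\alpha_j$ for $1\le j\le k+1$. If also $j\ge2$, then*
$$\|w^j-\varepsilon^2\ell_{j-1}^{2\gamma}H_{j-1}G_{\ell_{j-1}}v^{j-1}\|_{L^2(I)}\lesssim\ell_1^{2\gamma}m_j^{1/2}\alpha_j.$$

*(c) Each scalar $w^j_i(t)$ is a Lipschitz function of $\theta$, with constant $\eta\lesssim m_1^{-1/2}+\ell_1^{2\gamma}$.*

*Proof.* Let $\Sigma_j(I)=\sum_{i\ge j}[v^i]_I$. Since $f+z_0=0$, Theorem 1 gives $\Sigma_1(I)\lesssim1$. For $i\ge j\ge2$, the formula (1.21) for $w^i$ involves only layers and filters with index at least $j-1$. By Lemma 5(a) and Proposition 1(a), $\Sigma_j(I)\lesssim\ell_{j-1}^{2\gamma}\Sigma_{j-1}(I')$ for $I\Subset I'\Subset(0,T)$. This proves (a).

Lemma 5(a) now gives $\|G_{\ell_i}v^j\|_{L^2(I)}\lesssim\beta_j\ell_i^{3/2}$. Inserting this in (1.21) proves (b).

Finally, $\max\{x,\theta\}-\max\{0,\theta\}$ is $1$-Lipschitz in each variable. By the choice of $\varepsilon$, the map $\theta\mapsto v\in L^\infty$ is therefore $2$-Lipschitz. Statement (c) follows from (1.21), because the entries of $\mathbf e$ equal $m_1^{-1/2}$. ∎

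#### 1.3.5.3 Multiplication of kinks

Weak as it is, the feedback may move a kink by much more than the distance to its neighbors. For this reason we do not place the kinks by hand, but choose the bounds at random.

**Proposition 2 (oscillation of each layer).** *There are constants $B_j$ and intervals $I_j\Subset(0,T)$, $1\le j\le k+1$, with the following property. Let the entries of $\theta^1,\dots,\theta^j$ be independent, those of $\theta^i$ being uniform on $[-B_i\alpha_i,B_i\alpha_i]$. Then, for large $m_1$ and any fixed values of the remaining bounds,*

$$\mathbb E\int_{I_j}|\Delta^2_{\ell_j}v^j|_\infty\gtrsim\beta_j\ell_j^{3/2}. \tag{1.23}$$

*Proof.* We argue by induction on $j$. Abbreviate $\ell=\ell_{j-1}$, $\ell'=\ell_j$, $M=m_j$, $\alpha=\alpha_j$ and $B=B_j$. Set
$$A=\alpha/M=\beta_j\ell_j^{3/2},\qquad x_i(t)=w_i^j(t)-\theta_i^j.$$

*Step 1: the input oscillates.* We claim that, for some interval $I$ and with a constant independent of $B$,

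$$\mathbb E\int_I|\Delta_\ell w^j|_1\gtrsim M\alpha. \tag{1.24}$$

For $j=1$ this follows from (1.22) and $\|y^1\|\lesssim\ell_1^{2\gamma}$. For $j\ge2$, the induction hypothesis, Lemma 7(a) and Lemma 5(b) give
$$\mathbb E\int_I|\Delta_\ell G_\ell v^{j-1}|_\infty\gtrsim\beta_{j-1}\ell^{3/2}.$$
By (1.19), the main term in Lemma 7(b) contributes $\gtrsim M^{1/2}\beta_j\ell^{3/2}=M\alpha$ to (1.24). The remainder contributes $\lesssim\ell_1^{2\gamma}M\alpha$, which is negligible for large $m_1$.

Either the positive or the negative parts of the increments account for half of (1.24). We assume the former; otherwise, reverse time in the remaining steps. Fix $I'\Subset(0,T)$ containing $I+[0,\ell]$.

*Step 2: the bounds are crossed often.* Fix $i$ and $t$, and put $\xi=w_i^j(t)$ and $\xi'=w_i^j(t+\ell)$. Resample $\theta^j_i$. By Lemma 7(c), this changes these two values by at most $2\eta B\alpha$. If the new bound falls in $[\xi+2\eta B\alpha,\xi'-2\eta B\alpha)$, the new solution satisfies $x_i(t)\le0<x_i(t+\ell)$. Since $(|\xi|-B\alpha)_+\le\xi^2/(B\alpha)$, we obtain
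$$2B\alpha\,\mathbb P\big(x_i(t)\le0<x_i(t+\ell)\big)\ge\mathbb E\Big[(\xi'-\xi)_+-\frac{\xi^2+\xi'^2}{B\alpha}\Big]-4\eta B\alpha.$$
Sum over $i$ and integrate over $I$. By (1.24) and Lemma 7(b), the right hand side becomes at least $M\alpha(c-C/B-4\eta BT)$. Fix $B$ large, and then take $m_1$ large, so that this is $\gtrsim M\alpha$.

A change of sign across a step of length $\ell$ forces one across one of its $M$ substeps of length $\ell'$. Consequently

$$\sum_i\int_{I'}\mathbb P\big(x_i(t)\le0<x_i(t+\ell')\big)\,dt\gtrsim1. \tag{1.25}$$

Up to an additive constant, $v_i^j=(x_i)_+$. So the event in (1.25) implies

$$\Delta^2_{\ell'}v_i^j(t-\ell')\ge x_i(t+\ell'). \tag{1.26}$$

*Step 3: the crossings occur at different times.* Let $\eta\le1/4$ and $\delta>0$. Fix all bounds except $\theta_i^j$. By Lemma 7(c), the values of $\theta^j_i$ for which $|x_i(t)|\le\delta$ lie in an interval of length $4\delta$. Likewise, for $i\ne i'$, the pairs $(\theta_i^j,\theta^j_{i'})$ for which $|x_i(t)|,|x_{i'}(t)|\le\delta$ lie in a square of side $4\delta$. Thus

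$$\mathbb P(|x_i(t)|\le\delta)\le\frac{2\delta}{B\alpha},\qquad\mathbb P\big(|x_i(t)|,|x_{i'}(t)|\le\delta\big)\le\Big(\frac{2\delta}{B\alpha}\Big)^2. \tag{1.27}$$

For a large constant $D$, let $X(t)$ be the number of indices $i$ such that
$$x_i(t)\le0\quad\text{and}\quad A/D\le x_i(t+\ell')\le DA.$$
By (1.27), the events with $x_i(t+\ell')<A/D$ contribute $\lesssim D^{-1}$ to (1.25). Lemmas 5(a) and 7(a) bound the local $L^2$ norm of $\Delta^2_{\ell'}v^j$ by a multiple of $A$. So, by (1.26) and Chebyshev's inequality, the events with $x_i(t+\ell')>DA$ contribute $\lesssim D^{-2}$. We can therefore fix $D$ so that $\mathbb E\int_{I'}X\gtrsim1$.

On the other hand, (1.27) with $\delta=DA=D\alpha/M$ gives $\mathbb EX(t)^2\lesssim1$. By the Cauchy–Schwarz inequality, $\int_{I'}\mathbb P(X(t)\ge1)\,dt\gtrsim1$. Whenever $X(t)\ge1$, (1.26) shows that $|\Delta^2_{\ell'}v^j(t-\ell')|_\infty\ge A/D$. This proves (1.23) on an interval slightly larger than $I'$. ∎

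#### 1.3.5.4 Sharpness

We can now show that Theorems 2 and 3 cannot be improved.

**Theorem 4 (lower bounds).** *For every $k\ge0$ there is $n_k$, depending also on $\gamma,T,\mu$, with the following property. If $n\ge n_k$ and $n^k\le N\le n^{k+1}$, there is a problem of dimension $n$ satisfying (1.4), with $u_0=0$ and constant $f$ and $u_d$, for which*
$$\min\Big\{\sigma_N(\check z),\ N^\gamma\sigma_N(\check u),\ N^{2\gamma}\sigma_N(\check p),\ N^{2\gamma}\inf_{W\in\mathbb S_N}\|\check z-\Pr W\|\Big\}\gtrsim\Phi_k(n,N).$$

*Proof.* Let $\ell=\ell_{k+1}=\ell_0/(m_1m^k)$ and $\beta=\beta_{k+1}$. Since $\ell_j=m^{k+1-j}\ell$ for $1\le j\le k+1$,
$$A:=\beta\ell^{3/2}=m^{\gamma k(k+1)}\ell^{s_k}.$$
By Proposition 2 there is a realization of $\theta$ with $\int_{I_{k+1}}|\Delta_\ell^2v^{k+1}|_\infty\gtrsim A$. By Lemmas 5(a) and 7(a), the same integral for $v^{k+2}$ is $\lesssim\ell^{2\gamma}A$. Hence $\bar v=v^{k+1}-v^{k+2}$ satisfies
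$$\int_{I_{k+1}}|\Delta_\ell^2\bar v|_\infty\gtrsim A,\qquad[\bar v]_I\lesssim\beta\quad\text{for every }I\Subset(0,T).$$
By both parts of Lemma 5, each of $\bar v$, $F_\ell\bar v$ and $G_\ell\bar v$ satisfies the hypotheses of Lemma 4. So $\sigma_N$ of each is $\gtrsim A$, provided that $N\ell\le c$.

These three functions are tied to the solution as follows.

- Up to a constant vector, $\bar v$ is the difference of two blocks of $\check z$.
- The function $\sqrt\mu\,\varepsilon\ell^\gamma F_\ell\bar v$ is a block of $\mathcal C\check u$.
- The function $\varepsilon^2\ell^{2\gamma}G_\ell\bar v=w^{k+2}$ is a block of $-\check p/\mu$. It is also the block of $\check z$ on which $\Pr$ is the identity.

Therefore $\sigma_N(\check z)\gtrsim A$ and $\sigma_N(\check u)\gtrsim\ell^\gamma A$, while $\sigma_N(\check p)$ and $\inf_W\|\check z-\Pr W\|$ are $\gtrsim\ell^{2\gamma}A$. Since $|\theta|\lesssim1$, we can enforce (1.4) by multiplying $a,b,f,u_d$ by a small constant. This multiplies the solution by the same constant.

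It remains to choose $m$ and $m_1$. Let $m$ be the largest power of two with $R'(k+2)m\le n$. Let $m_1$ be the smallest power of two that is large enough for the preceding arguments and gives $N\ell\le c$. Because $N\ge m^k$, we have $\ell\asymp1/N$, and so $A\asymp\Phi_k(n,N)$. The requirement $m_1\le m$ holds if $n$ is large and $N\le c_kn^{k+1}$, for some $c_k>0$.

If $c_kn^{k+1}<N\le n^{k+1}$, apply what we have just proved with $k+1$ and $N'=n^{k+1}$. This is allowed for large $n$. The result follows from $\mathbb S_N\subset\mathbb S_{N'}$ and $\Phi_{k+1}(n,N')=\Phi_k(n,N')\asymp\Phi_k(n,N)$. ∎

*Remark 2 (on the examples).* The eigenvalues of $\mathcal A$ can be taken between $1$ and $CN^\gamma$, so the time scales of the dynamics are no shorter than a constant times $T/N$. The optimal control is bounded. Hence the infinite bounds may be replaced by large finite ones without affecting the three estimates for $\sigma_N$.

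**Corollary 1 (the price of exponential convergence).** *There are no positive constants $C,c,\kappa,\delta$ such that*
$$\sigma_N(\check z)\le Cn^\kappa\exp\big(-c\,(N/n^\kappa)^\delta\big)$$
*for all $n$ and $N$ and for all problems with constant data that satisfy (1.4).*

*Proof.* Fix an integer $k>\kappa$, take $N=n^k$, and let $n\to\infty$. The right hand side decays faster than every power of $n$, whereas the lower bound of Theorem 4 is a constant times a fixed power of $n$. ∎
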